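# Joint Max-Min SIR Beamforming in MIMO Downlink – Inapproximability and a Threshold at Half the Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duality solves the max-min SIR problem once the receive beamformers are fixed. This paper studies what can be guaranteed in polynomial time when they must be optimized too. We consider one cell with $L$ users, linear transceivers, one stream per user, equal priorities, a total power constraint, and arbitrarily many base station antennas. First, we prove that the optimal SIR $\mathcal S^*$ is NP-hard to approximate within any factor $2^{\mathrm{poly}(L)}$, even with at most two antennas per user. Next, we give a deterministic polynomial-time algorithm that delivers SIR $\Omega(\epsilon^3\mathcal S^*)$ to a fraction $1/2-\epsilon$ of the users, or SIR $\Omega(\epsilon^2\min\{\mathcal S^*,1\})$ to a fraction $1-\epsilon$. Then, we show that one half is the exact threshold when user antenna counts and channel gains are unrestricted. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm can guarantee a fraction $\phi>1/2$ a fixed SIR above $1/(2\phi-1)$, however large $\mathcal S^*$ is. Finally, for $J$ single-user cells without data sharing and with unrestricted antenna counts, it is NP-hard to give any fixed positive SIR to more than $J^{1/2+\epsilon}$ users, even when all can be served without interference.**

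## I. Introduction

This paper concerns the joint choice of powers, transmit beamformers and receive beamformers in a multiple-input multiple-output (MIMO) downlink. The objective is the smallest signal-to-interference-plus-noise ratio (SIR) among the users. For fixed beamformers, Cai, Quek and Tan [1] obtained a closed-form optimum, a dual uplink and a geometrically convergent algorithm under multiple power constraints. The transmit beamformers can also be optimized efficiently, provided that the receivers stay fixed [2], [3].

The joint problem is usually attacked by alternating between the two ends. Alternating methods are optimal for rank-one channels and at low signal-to-noise ratio [4], and their power-minimizing versions converge to stationary points [5]. These results do not bound the distance from the global optimum on general channels.

For the MIMO *interference* channel, max-min transceiver design is NP-hard [6]–[8], as is testing whether interference can be aligned [9]. The reductions choose a separate channel matrix for each pair of links. The result for interfering broadcast channels in [7] is also proved through this special case. Within one cell that freedom is absent, since all streams reach a user through the same matrix. To our knowledge, the single-cell problem had neither an inapproximability theorem nor a guarantee independent of both the dimensions and the channel gains.

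We provide both. Section III expresses the dual uplink through an effective dimension. Section IV-A proves the hardness results, and Section IV-B gives the algorithm. Section IV-C combines them to determine, up to constant factors, the SIR that can be guaranteed to any fixed fraction of the users other than one half. Section V treats multiple cells.

Our question differs from admission control [10], in which the target may be infeasible. Here *every* user can attain $\mathcal S^*$, and with single-antenna users such a design is easy to find. The threshold is caused entirely by the choice of receive beamformers.

Vectors and matrices are set in boldface, and $(\cdot)^\dagger$ is the conjugate transpose. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $\preceq$ for the semidefinite order. The symbol $\oplus$ joins vectors supported on disjoint sets of antennas.

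## II. System Model

A base station with $N$ antennas sends one stream to each of $L$ users. User $l$ has a nonzero channel $\mathbf H_l\in\mathbb C^{N_l\times N}$ and white noise of unit variance. With powers $p_l\ge0$ and unit transmit and receive beamformers $\mathbf u_l$ and $\mathbf v_l$,

$$\mathsf{SIR}_l=\frac{p_l|\mathbf v_l^\dagger\mathbf H_l\mathbf u_l|^2}{1+\sum_{i\ne l}p_i|\mathbf v_l^\dagger\mathbf H_l\mathbf u_i|^2}. \tag{1}$$

The joint problem is

$$\mathcal S^*=\max_{\{p_l,\mathbf u_l,\mathbf v_l\}}\ \min_l\ \mathsf{SIR}_l\quad\text{subject to}\quad\sum_l p_l\le P. \tag{2}$$

A design *serves* a user at level $\tau$ if it meets the power constraint and gives that user SIR at least $\tau$. Unserved users can be silenced without harming the others.

All data have rational real and imaginary parts, and running time is measured in their bit length. The dimensions are part of the input. Algorithms may output beamformers up to normalization.

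## III. Duality and Effective Dimension

In the dual uplink, user $l$ transmits along $\mathbf a_l\in\mathbb C^{N_l}$, spends power $\|\mathbf a_l\|^2$, and arrives along $\mathbf x_l=\mathbf H_l^\dagger\mathbf a_l$. The best linear receiver gives it the SIR

$$s_l=\mathbf x_l^\dagger\Big(\mathbf I+\sum_{i\ne l}\mathbf x_i\mathbf x_i^\dagger\Big)^{-1}\mathbf x_l. \tag{3}$$

For fixed beamformers, unit noise and the same total power, the uplink and downlink have the same max-min SIR [1, Theorem 1], [2]. Hence a set of users can be served at level $\tau$ exactly when its members can achieve $s_l\ge\tau$ with $\sum_l\|\mathbf a_l\|^2\le P$. The downlink powers are recovered by solving a linear system. By (3), multiplying all powers by $\rho\le1$ leaves each SIR at least $\rho$ times its former value.

For a set $\mathcal U$ of users, let $\mathbf X_{\mathcal U}=\sum_{l\in\mathcal U}\mathbf x_l\mathbf x_l^\dagger$, and let $\mathbf X$ be the sum over all users. Put $\mathbf G=(\mathbf I+\mathbf X)^{-1}$ and $\|\mathbf y\|_{\mathbf G}^2=\mathbf y^\dagger\mathbf G\mathbf y$, so that $\|\mathbf y\|_{\mathbf G}\le\|\mathbf y\|$. The matrix inversion lemma gives

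$$\theta_l:=\|\mathbf x_l\|_{\mathbf G}^2=\frac{s_l}{1+s_l}<1. \tag{4}$$

Define the *effective dimension* of $\mathbf Y\succeq\mathbf 0$ by

$$f(\mathbf Y)=\operatorname{tr}\mathbf Y(\mathbf I+\mathbf Y)^{-1}=N-\operatorname{tr}(\mathbf I+\mathbf Y)^{-1}.$$

This function is increasing and concave, and it is at most the rank.

*Lemma 1:* We have $f(\mathbf X)=\sum_l\theta_l$. For every set $\mathcal U$ of users, matrix $\mathbf Y\succeq\mathbf 0$ and subspace $V$,

$$f(\mathbf X_{\mathcal U})\ge\sum_{l\in\mathcal U}\theta_l, \tag{5}$$

$$f(\mathbf Y)\le f(\mathbf X)+\operatorname{tr}\mathbf G\mathbf Y, \tag{6}$$

$$\sum_{l\in\mathcal U}\theta_l\le\dim V+\sum_{l\in\mathcal U}\operatorname{dist}_{\mathbf G}(\mathbf x_l,V)^2. \tag{7}$$

*Proof:* The identity follows from (4), and (5) follows from $(\mathbf I+\mathbf X_{\mathcal U})^{-1}\succeq\mathbf G$. For (6), use $f(\mathbf Y)\le f(\mathbf X+\mathbf Y)\le\operatorname{tr}(\mathbf X+\mathbf Y)\mathbf G$.

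For (7), decompose each $\mathbf G^{1/2}\mathbf x_l$ along $\mathbf G^{1/2}V$ and its orthogonal complement. Since $\mathbf G^{1/2}\mathbf X_{\mathcal U}\mathbf G^{1/2}\preceq\mathbf I$, the first components have total squared norm at most $\dim V$. The second components have norms $\operatorname{dist}_{\mathbf G}(\mathbf x_l,V)$. □

## IV. Joint Beamforming with a Total Power Constraint

### A. Hardness

Two antennas per user already rule out approximation of (2).

*Theorem 1:* Given a positive one-in-three SAT formula $\mathcal F$ and integers $k,\Gamma\ge1$, one can construct, in time polynomial in $|\mathcal F|$, $k$ and $\log\Gamma$, an instance with all $N_l\le2$ such that

- $\mathcal S^*\ge\Gamma$ if $\mathcal F$ is satisfiable;
- $\mathcal S^*<1/k$ otherwise.

The dimensions do not depend on $\Gamma$, and the data are integers bounded by a polynomial in $L$ and $\Gamma$. Consequently, for every fixed $c>0$, approximating $\mathcal S^*$ within $2^{L^c}$ is NP-hard. Approximating it within $L^c$ is NP-hard even for polynomially bounded integer data.

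*Proof:* See Appendix A.

*Remark 1:* Multiple streams do not remove the difficulty. Suppose that user $l$ is assigned an arbitrary transmit covariance $\mathbf Q_l$, with interference treated as noise and no time sharing. Let $\mathbf C_l$ be its interference-plus-noise covariance and put $\mathbf M_l=\mathbf C_l^{-1/2}\mathbf H_l\mathbf Q_l^{1/2}$. For $N_l\le2$, its rate is at most $2\log(1+\|\mathbf M_l\|^2)$. Applying $\mathbf Q_l^{1/2}$ to a top right singular vector of $\mathbf M_l$ gives a single beam with SIR at least $\|\mathbf M_l\|^2$ and no additional interference. The max-min rate thus lies between $\log(1+\mathcal S^*)$ and $2\log(1+\mathcal S^*)$, so it is NP-hard to approximate within any $L^c$.

With more user antennas, hardness persists even if almost half the users may be abandoned.

*Theorem 2:* Fix $\phi\in(1/2,1]$, $\tau>1/(2\phi-1)$ and $\Gamma\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm serves at least $\phi L$ users at level $\tau$, with probability at least $2/3$, on every instance with $\mathcal S^*\ge\Gamma$.

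*Proof:* See Appendix B. The instances have polynomially many antennas per user. Their gains have polynomial bit length and may be exponentially large.

### B. Beamforming Algorithm

The algorithm takes a rational target $\gamma>0$ and a rational $\epsilon\in(0,1/2)$. Let $\theta=\gamma/(1+\gamma)$. Each of its two modes fixes a number $K$ of virtual uplink bands and a trial power $q$:

$$\begin{aligned}&\text{Mode I, for }\gamma\ge1/\epsilon:&&K=1,&&q=\frac{8P}{\epsilon^2\gamma L},\\&\text{Mode II, for any }\gamma:&&K=\Big\lceil\frac4{\epsilon\theta}\Big\rceil,&&q=\frac{12P}{\epsilon\theta L}.\end{aligned}$$

Users in different virtual bands do not interfere. The bands are only a computational device, and the final design uses one band.

Let $e_j(\mathcal U)$ be the $j$th elementary symmetric function of the eigenvalues of $\mathbf X_{\mathcal U}$. For $k=\lceil(1/2-\epsilon)L\rceil$, define

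$$\Psi(\mathcal U)=(|\mathcal U|-k+1)\frac{e_{k-1}(\mathcal U)}{e_k(\mathcal U)}, \tag{8}$$

with $\Psi=\infty$ if the denominator vanishes.

**Algorithm 1: Joint beamforming with a global guarantee**

1. *Choose directions.* Write $\mathbf a_l=\sqrt q\,\mathbf v_l$ with $\|\mathbf v_l\|\le1$, starting from $\mathbf v_l=\mathbf 0$. For each user and band, find a vector whose SIR in that band is within an additive $1/2$ of the best possible. If adopting one such band and vector multiplies that user's $1+s_l$ by at least $3/2$, adopt it and repeat.
2. *Choose users and powers.*
   - In Mode I, repeatedly delete the user whose removal leaves the smallest $\Psi$, until $k$ remain. Serve these by zero forcing.
   - In Mode II, merge the bands and multiply every power by $\mu=\epsilon\theta/12$. Set $\tau=\epsilon^2\theta/96$. While some user has $s_l\ge2\tau$, halve its power. Keep the users with $s_l\ge\tau$.
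3. *Return to the downlink* by duality.

*Theorem 3:* Algorithm 1 is deterministic and runs in polynomial time. If $\mathcal S^*\ge\gamma$, then

1. Mode I serves at least $(1/2-\epsilon)L$ users at level $\epsilon^3\gamma/16$;
2. Mode II serves at least $(1-\epsilon)L$ users at level $\epsilon^2\gamma/(96(1+\gamma))$.

In particular, for every $\gamma\le\mathcal S^*$, at least $(1/2-\epsilon)L$ users can be served at level $\epsilon^3\gamma/144$.

*Proof:* See Appendix C.

*Remark 2:* The algorithm need not know $\mathcal S^*$. Put $\nu=P\min_l\|\mathbf H_l\|^2$. Making every $\|\mathbf x_l\|^2$ equal to $\nu/L$ gives the lower bound in $\nu/(L(1+\nu))\le\mathcal S^*\le\nu$. Trying polynomially many powers of two as targets and keeping the best result costs a further factor of two.

*Remark 3:* Step 1 is a log-determinant ascent of the kind used in iterative water-filling [11]. The deletion rule derandomizes volume sampling, and its analysis uses standard identities from [12], [13]. The halving rule uses the monotonicity of power control [14]. The new ingredient is the comparison between the stopping point of Step 1 and the global optimum of (2).

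### C. The Threshold

For rational $\gamma>0$, consider the levels at which some randomized polynomial-time algorithm serves at least $\phi L$ users, with probability at least $2/3$, on all instances with $\mathcal S^*\ge\gamma$. Let $A_\phi(\gamma)$ be their supremum.

*Theorem 4:* If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, then

$$A_\phi(\gamma)=\begin{cases}\Theta(\gamma),&0<\phi<1/2,\\ \Theta(\min\{\gamma,1\}),&1/2<\phi<1,\\ 0,&\phi=1,\end{cases} \tag{9}$$

where the implied constants depend only on $\phi$.

*Proof:* Theorem 3 gives the lower bounds. Orthogonal unit-gain users with $P=L\gamma$ show that $A_\phi(\gamma)\le\gamma/\phi$. Theorem 2 gives $A_\phi(\gamma)\le1/(2\phi-1)$ for $\phi>1/2$. Theorem 1 gives $A_1(\gamma)\le1/k$ for every $k$. □

At $\phi=1/2$, taking $\epsilon=1/(4L)$ serves $\lceil L/2\rceil$ users at level $\Omega(\gamma/L^3)$. If time sharing is allowed, one can instead apply Theorem 3 repeatedly to the unserved users with $\epsilon=1/4$. Every user then receives level $\Omega(\mathcal S^*)$ in one of $O(\log L)$ slots, each with power $P$.

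## V. Application to Multicell Systems

Consider $J$ base stations with separate budgets $\bar P_j$. If they transmit jointly, they form one large array. Choose rational $\rho_j$ with $\bar P_j/2\le\rho_j^2\le\bar P_j$, and measure the power of station $j$ in units of $\rho_j^2$. Total power at most 1 then implies all $J$ constraints, while those constraints imply total power at most $2J$. Theorem 3 therefore applies with an additional loss of at most $2J$ in SIR.

In the coordinated model of [1], each stream is sent by its own base station only. With one user per cell, the channel from station $i$ to user $l$ is $\mathbf H_{li}$, and the constraints are $p_l\le P$. Here no constant fraction of the users can be guaranteed.

*Theorem 5:* Fix $\epsilon>0$ and an integer $\Gamma\ge1$. For $J$ coordinated single-user cells with unrestricted antenna counts and polynomially bounded integer data, it is NP-hard to distinguish the following cases:

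- all users can be served at level $\Gamma$ with zero interference;
- at most $J^{1/2+\epsilon}$ users can be served at level $1/\Gamma$.

*Proof:* See Appendix D.

## VI. Conclusion

Optimizing the receive beamformers makes the single-cell max-min SIR problem inapproximable, already with two antennas per user. Nevertheless, any fixed fraction of the users below one half can be given a constant multiple of the optimal SIR. For unrestricted antenna counts and gains, no fraction above one half admits such a guarantee unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

These are worst-case results, and we have not optimized the constants. They leave open the threshold for a fixed number of user antennas, the order of $A_{1/2}$, and guarantees for unequal priorities.

## APPENDIX

### A. Proof of Theorem 1

Positive one-in-three SAT is NP-complete [15]. It asks for $z_1,\dots,z_n\in\{-1,1\}$ such that $1+\sum_{j\in C}z_j=0$ for each given triple $C$.

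*Lemma 2:* Suppose that complex numbers $\xi_j,\zeta_j$ make all the quantities

$$\xi_j-\zeta_j,\qquad\xi_j\zeta_j-1,\qquad1+\sum_{j\in C}\xi_j \tag{10}$$

at most $1/20$ in modulus. Then the formula is satisfiable.

*Proof:* From $|\xi_j|^2\le21/20+|\xi_j|/20$ we get $|\xi_j|\le2$, and hence $|\xi_j^2-1|\le3/20$. One of $|\xi_j-1|$ and $|\xi_j+1|$ is at least 1, so $\xi_j$ is within $3/20$ of some $z_j\in\{-1,1\}$. Each integer $1+\sum_{j\in C}z_j$ has modulus at most $1/2$ and therefore vanishes. □

*Construction.* Let $m=2k+2$ and $M=4k+4$. The base station has *shared* antennas with coordinate vectors $\mathbf b_0,\dots,\mathbf b_m$ and $\mathbf e_{ij},\mathbf e'_{ij}$, where $1\le i\le m$ and $1\le j\le n$. There are $m+1$ single-antenna *weak* users, with uplink channels $\mathbf b_0,\dots,\mathbf b_m$.

For every $1\le i\le m$, every $j$ and every triple $C$, list the pairs

$$\begin{gathered}(\mathbf e_{ij},\mathbf b_0),\qquad(\mathbf e'_{ij},\mathbf b_i),\qquad(\mathbf e_{ij}+\mathbf e'_{ij},\ \mathbf b_0+\mathbf b_i),\\ (\mathbf e_{ij}+\mathbf b_i,\ \mathbf b_0+\mathbf e'_{ij}),\qquad\Big(\mathbf b_0+\sum_{j\in C}\mathbf e_{ij},\ \mathbf b_i\Big).\end{gathered} \tag{11}$$

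For each pair $(\mathbf g,\mathbf g')$, create $M$ two-antenna *strong* users with

$$\mathbf H_l^\dagger\mathbf a=t(a_1\mathbf g+a_2\mathbf g')\oplus\mathbf a.$$

The last component arrives on two base station antennas private to that user. Set $P=L\Gamma(1+mn)$ and $t=240PMm$.

*Satisfiable case.* Let $\mathbf z$ be a solution. Define a linear map $\boldsymbol\Phi$ on the shared space by

$$\boldsymbol\Phi\mathbf b_i=\mathbf b_i,\qquad\boldsymbol\Phi\mathbf e_{ij}=z_j\mathbf b_0,\qquad\boldsymbol\Phi\mathbf e'_{ij}=z_j\mathbf b_i.$$

It sends every pair in (11) to a linearly dependent pair. Each strong user can therefore choose $\mathbf a$ with $\|\mathbf a\|^2=\Gamma$ and $\boldsymbol\Phi(a_1\mathbf g+a_2\mathbf g')=\mathbf 0$. Its private antennas give it SIR $\Gamma$.

The receiver $\boldsymbol\Phi^\dagger\mathbf b_i$ has unit response to weak user $i$, cancels all other users, and has squared norm at most $1+mn$. Power $\Gamma(1+mn)$ thus suffices for each weak user. Hence $\mathcal S^*\ge\Gamma$.

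*Unsatisfiable case.* Suppose that every $s_l\ge1/k$, so that every $\theta_l\ge1/(k+1)$. Apply (7) to the $M$ users of one pair, with $V=\operatorname{span}(\mathbf g,\mathbf g')$. This gives $4\le2+\sum_l\|\mathbf a_l\|^2$, so one of them has $\|\mathbf a\|^2\ge2/M$. With $\hat{\mathbf a}=\mathbf a/\|\mathbf a\|$, (4) implies

$$\|\hat a_1\mathbf g+\hat a_2\mathbf g'\|_{\mathbf G}\le\frac{1/\|\mathbf a\|+1}{t}\le\frac Mt. \tag{12}$$

Define the area of two vectors as the square root of their Gram determinant in the inner product given by $\mathbf G$. Complete $\hat{\mathbf a}$ to a unitary $2\times2$ matrix and recombine $\mathbf g,\mathbf g'$ with it. This preserves their area. The second resulting vector has norm at most 3, since $\|\mathbf g\|,\|\mathbf g'\|\le2$. By (12), every pair in (11) has area at most $3M/t$.

Fix $i$, and let $\Delta_i>0$ be the area of $(\mathbf b_0,\mathbf b_i)$. Project $\mathbf G$-orthogonally onto their span. In the basis $(\mathbf b_0,\mathbf b_i)$, write the projections of $\mathbf e_{ij}$ and $\mathbf e'_{ij}$ as $(\xi_j,\xi'_j)$ and $(\zeta'_j,\zeta_j)$. Projection does not increase area. The determinants of the pairs (11), which up to sign are

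$$\begin{gathered}\xi'_j,\qquad\zeta'_j,\qquad\xi_j+\zeta'_j-\xi'_j-\zeta_j,\\ \xi_j\zeta_j-(1+\xi'_j)(1+\zeta'_j),\qquad1+\sum_{j\in C}\xi_j,\end{gathered}$$

therefore have modulus at most $3M/(t\Delta_i)$. If this bound were at most $1/80$, Lemma 2 would give a solution. Hence

$$\Delta_i<\frac{240M}{t}=\frac1{Pm}.$$

Let $\mathbf x_0,\dots,\mathbf x_m$ be the received vectors of the weak users. The area of $(\mathbf x_0,\mathbf x_i)$ is at most $P\Delta_i<1/m$, while $\|\mathbf x_0\|_{\mathbf G}^2\ge1/(k+1)$. Thus $\operatorname{dist}_{\mathbf G}(\mathbf x_i,\mathbb C\mathbf x_0)^2\le(k+1)/m^2$. Now (7) gives

$$2<\frac{m+1}{k+1}\le1+\frac{k+1}{m}=\frac32,$$

a contradiction.

The approximation statements follow by taking $k=1$ and choosing $\Gamma$ at least as large as the desired factor. □

### B. Proof of Theorem 2

We use the following theorem of Bhattiprolu and Lee [16]. Fix an integer $\eta\ge2$. The input is a positive integer $k$ and a matrix $\mathbf E\in\mathbb Z^{F\times d}$ of full column rank. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm distinguishes these cases:

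- *Yes:* some nonzero real $\mathbf a$ gives at most $k$ nonzero entries in $\mathbf E\mathbf a$.
- *No:* every nonzero real $\mathbf a$ gives at least $\eta k$ nonzero entries.

Since $\tau>1/(2\phi-1)$, we can choose $\eta$ with

$$\tfrac12(1+3/\eta)(1+1/\tau)<\phi. \tag{13}$$

We may also round $\Gamma$ up to an integer.

*Construction.* Put $r=3d\eta$, $c=kr$, $m=\eta c$ and $R=m+c$. Then $c^2>2dm$. Take an integer Vandermonde matrix with $R$ rows and $Fr+m$ distinct nodes, so that any $R$ or fewer columns are independent. Divide its columns into blocks $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_F$ of width $r$ and vectors $\mathbf w_1,\dots,\mathbf w_m$. For $\mathbf a\in\mathbb C^d$, define

$$\mathbf B(\mathbf a)=\big[(\mathbf E\mathbf a)_1\boldsymbol\Pi_1\ \cdots\ (\mathbf E\mathbf a)_F\boldsymbol\Pi_F\big].$$

We can compute an integer $\Lambda$ of polynomial bit length with these properties:

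1. $\|\mathbf w_i\|\le\Lambda$ and $\|\mathbf B(\mathbf a)\|\le\Lambda\|\mathbf a\|$.
2. Any $R$ or fewer Vandermonde columns have least singular value at least $1/\Lambda$.
3. In the No case, $\sigma_m(\mathbf B(\mathbf a))\ge\|\mathbf a\|/\Lambda$.

Indeed, an integer matrix with $j$ independent columns and norm at most $Z$ has least singular value at least $Z^{-j}$, because its Gram determinant is at least 1. This gives property 2. In the No case, any $F-\eta k+1$ rows of $\mathbf E$ have rank $d$. The same bound then shows that, for every complex unit $\mathbf a$, at least $\eta k$ entries of $\mathbf E\mathbf a$ have modulus at least $2^{-\mathrm{poly}}$. Their blocks contain $\eta kr=m$ columns, which gives property 3.

Draw $\mathbf h_1,\dots,\mathbf h_m$ independently and uniformly from $\{1,\dots,Q\}^{Fr}$. The base station has $R$ shared antennas. There are $m$ single-antenna weak users with uplink channels $\mathbf w_i$, and $m$ strong users with

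$$\mathbf H_l^\dagger\mathbf a=t\,\mathbf B(\mathbf a)\mathbf h_l\oplus\mathbf a.$$

The last component arrives on $d$ private antennas. Thus $L=2m$. Set $P=L\Gamma\Lambda^2$. The integers $Q$ and $t$, both of polynomial bit length, are specified below.

*Yes case.* All strong users transmit along the sparse solution with power $\Gamma$, and their private antennas give them SIR $\Gamma$. Their shared components lie in the span of at most $c$ Vandermonde columns. By property 2, each $\mathbf w_i$ is at distance at least $1/\Lambda$ from the span of these columns and the other weak channels. Zero forcing serves it at level $\Gamma$ with power $\Gamma\Lambda^2$. Hence $\mathcal S^*\ge\Gamma$.

*No case.* We first show that no choice of directions produces substantial alignment.

*Lemma 3:* For a suitable $Q$, the following holds with probability at least $0.99$ in the No case. For all unit vectors $\mathbf a_1,\dots,\mathbf a_m$, the matrix $\mathbf Y$ with columns $\mathbf B(\mathbf a_l)\mathbf h_l$ has at least $m-c$ singular values that are at least 1.

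*Proof:* Otherwise some such $\mathbf Y$ is within spectral distance 1 of a matrix $\mathbf Y'$ of rank at most $m-c$. Choose a basis of maximum volume among the columns of $\mathbf Y'$, and extend its index set to a set $I$ of size $m-c$. By Cramer's rule, every column of $\mathbf Y'$ is a combination of those in $I$ with coefficients of modulus at most 1.

Put $D=\Lambda QFr$. The complex unit sphere has a $(1/D)$-net of size at most $(3D)^{2d}$. Replacing each $\mathbf a_l$ by a nearest net point moves its column by at most 1. After this replacement, each of the $c$ columns outside $I$ is within $2m$ of the span $V$ of the columns in $I$.

Fix $I$, the net points, and the $\mathbf h_l$ with $l\in I$. For $l\notin I$, let $\mathbf A$ be $\mathbf B(\mathbf a_l)$ followed by projection onto $V^\perp$. Then $\sigma_c(\mathbf A)\ge1/\Lambda$ and $\|\mathbf A\|\le\Lambda$. By the Cauchy–Binet formula, some $c$ columns of $\mathbf A$ have Gram determinant at least $2^{-Fr}\Lambda^{-2c}$. Their least singular value is at least $1/\Lambda_1$, where $\Lambda_1=2^{Fr}\Lambda^{2c}$.

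Condition on the other coordinates of $\mathbf h_l$. Any two completions with $\|\mathbf A\mathbf h_l\|\le2m$ differ by at most $4m\Lambda_1$. This event therefore has probability at most $((4m\Lambda_1+1)/Q)^c$. The $c$ events for $l\notin I$ are independent. A union bound over $I$ and the net points bounds the failure probability by

$$2^m(3\Lambda QFr)^{2dm}\Big(\frac{4m\Lambda_1+1}{Q}\Big)^{c^2}.$$

The exponent of $Q$ is $2dm-c^2\le-1$. A power of two $Q$ with polynomial bit length makes this bound at most $0.01$. □

Let $\kappa=6mD$, $\rho_j=P\kappa^j$ and $t=\rho_{m+1}$. Assume the conclusion of Lemma 3. Consider any set of users served at level $\tau$, with all others silent.

Define the amplitude of a strong user as $t\|\mathbf a_l\|$, and that of a weak user as $|a_l|$. Weak amplitudes are at most $\sqrt P\le\rho_0$. One of the $m+1$ intervals $(\rho_j,\rho_{j+1}]$, $0\le j\le m$, therefore contains no amplitude. Let $\mathcal A$ and $\mathcal B$ be the served users above and below it. All users in $\mathcal A$ are strong.

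For $l\in\mathcal A$, put $\mathbf y_l=\mathbf B(\mathbf a_l/\|\mathbf a_l\|)\mathbf h_l$. As in (12),

$$\|\mathbf y_l\|_{\mathbf G}\le\frac1{t\|\mathbf a_l\|}+\frac1t\le\frac2{\rho_{j+1}}.$$

Apply Lemma 3 with arbitrary unit vectors for the remaining strong users, and delete their columns. By interlacing, $[\mathbf y_l]_{l\in\mathcal A}$ has at least $|\mathcal A|-c$ singular values that are at least 1. Let $V_0$ be the corresponding left singular subspace. Every $\mathbf y\in V_0$ is a combination of the $\mathbf y_l$ with coefficient norm at most $\|\mathbf y\|$. Hence

$$\|\mathbf y\|_{\mathbf G}\le\frac{2\sqrt m}{\rho_{j+1}}\|\mathbf y\|,\qquad\mathbf y\in V_0.$$

Let $V$ be the Euclidean orthogonal complement of $V_0$ in the shared space, so that $\dim V\le m+2c-|\mathcal A|$. A user in $\mathcal B$ has a shared component of norm at most $D\rho_j$ and a private component of norm at most $\rho_j/t\le1/\kappa$. Therefore

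$$\operatorname{dist}_{\mathbf G}(\mathbf x_l,V)\le\frac{2\sqrt mD+1}{\kappa}\le\frac1{2\sqrt m}.$$

By (7),

$$\frac{\tau}{1+\tau}|\mathcal B|\le m+2c-|\mathcal A|+\frac12.$$

It follows that $|\mathcal A|+|\mathcal B|\le(1+1/\tau)(m+3c)$, which is less than $\phi L$ by (13).

Running the supposed algorithm and checking its output thus accepts Yes instances with probability at least $2/3$, and No instances with probability at most $0.01$. □

### C. Proof of Theorem 3

*Running time.* Let $\mathbf X_b$ be the sum of $\mathbf x_l\mathbf x_l^\dagger$ over band $b$. A move by user $l$ changes

$$\sum_b\log\det(\mathbf I+\mathbf X_b)$$

by the change in $\log(1+s_l)$, which is at least $\log(3/2)$. This potential lies between 0 and $\sum_l\log(1+q\|\mathbf H_l\|^2)$, so there are polynomially many moves. Only the occupied bands and at most one empty band need to be examined.

Each candidate is an approximate top eigenvector of a rational Hermitian matrix of norm at most $q\|\mathbf H_l\|^2$. Additive accuracy $1/2$ is attained on a fixed dyadic grid of polynomial precision, so bit lengths do not grow. The values (8) come from characteristic polynomials. A power is halved only while it is at least $2\tau/\|\mathbf H_l\|^2$, so there are polynomially many halvings.

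*Stopping condition.* When Step 1 stops, the best SIR available to user $l$ in any band is at most $\frac32(1+s_l)-\frac12\le1+2s_l$. Including the user's own vector in $\mathbf X_b$ only decreases the inverse. Thus, for every $l$, $b$ and $\mathbf a$,

$$\mathbf a^\dagger\mathbf H_l(\mathbf I+\mathbf X_b)^{-1}\mathbf H_l^\dagger\mathbf a\le\frac{\|\mathbf a\|^2}{q}(1+2s_l). \tag{14}$$

*Mode I.* Multiply the powers of an optimal uplink design by $1/(\epsilon\gamma)\le1$. We obtain vectors $\mathbf y_l=\mathbf H_l^\dagger\mathbf a_l^*$ with SIR at least $1/\epsilon$ and $\sum_l\|\mathbf a_l^*\|^2\le P/(\epsilon\gamma)$. Put $\alpha=1/(1+\epsilon)$ and $z_l=\|\mathbf y_l\|_{\mathbf G}^2$, where $\mathbf G$ belongs to the output of Step 1.

For any set $\mathcal T$ of users, apply (5) to the reference design and then use (6):

$$\alpha|\mathcal T|\le f\Big(\sum_{l\in\mathcal T}\mathbf y_l\mathbf y_l^\dagger\Big)\le f(\mathbf X)+\sum_{l\in\mathcal T}z_l. \tag{15}$$

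Choose $\mathcal T=\{l:z_l<\alpha\}$. By (4) and (14), $(1-\theta_l)z_l\le2\|\mathbf a_l^*\|^2/q$. Hence

$$\begin{aligned}f(\mathbf X)&\ge\sum_l\max\{\alpha-z_l,0\}\ge\sum_l(1-\theta_l)(\alpha-z_l)\\&\ge\alpha\big(L-f(\mathbf X)\big)-\frac{\epsilon L}{4}.\end{aligned}$$

Since $\alpha/(1+\alpha)=1/(2+\epsilon)\ge1/2-\epsilon/4$, we conclude that

$$f(\mathbf X)\ge\frac{(1-\epsilon)L}{2}. \tag{16}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf X$. By (16) and $k-1<(1/2-\epsilon)L$,

$$\sum_{i\ge k}\lambda_i\ge f(\mathbf X)-(k-1)\ge\frac{\epsilon L}{2}.$$

In particular, $e_k>0$. Also,

$$ke_k=\sum_{|I|=k-1}\Big(\prod_{i\in I}\lambda_i\Big)\sum_{i\notin I}\lambda_i\ge e_{k-1}\sum_{i\ge k}\lambda_i.$$

The initial value of $\Psi$ is therefore at most $2L/\epsilon$.

By Cauchy–Binet, $e_j(\mathcal U)$ is the sum of the Gram determinants of the $j$-subsets of $\mathcal U$. Thus

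$$\sum_{l\in\mathcal U}e_j(\mathcal U\setminus\{l\})=(|\mathcal U|-j)e_j(\mathcal U).$$

For $|\mathcal U|>k$, summing the numerators and the denominators of $\Psi(\mathcal U\setminus\{l\})$ separately gives the ratio $\Psi(\mathcal U)$. Some deletion therefore does not increase $\Psi$.

When $k$ users remain, $\Psi$ is the trace of their inverse Gram matrix. Equivalently, $\Psi=\sum_l\|\mathbf r_l\|^2$, where $\{\mathbf r_l\}$ is the dual basis of $\{\mathbf x_l\}$ in their span. Use $\mathbf r_l$ as the receiver and multiply the power of user $l$ by $\tau\|\mathbf r_l\|^2$. Every remaining user gets SIR $\tau$, and the total power is at most $\tau q\Psi$. We may take

$$\tau=\frac{P}{q\Psi}\ge\frac{\epsilon^3\gamma}{16}.$$

*Mode II.* Let $\mathcal T$ be the users with $s_l<1$ after Step 1. Some band $b$ contains at most $L/K$ users, so $f(\mathbf X_b)\le L/K$. Repeat (15) with this band and the unscaled optimal design. By (14),

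$$\theta|\mathcal T|\le\frac LK+\frac{3P}{q}\le\frac{\epsilon\theta L}{2}.$$

Thus $|\mathcal T|\le\epsilon L/2$.

Let $\mathcal U$ be any set disjoint from $\mathcal T$, and let $\mathcal U_b$ be its part in band $b$. Since $K\mu\le1$ and $f(\mathbf 0)=0$, concavity and (5) give, for the vectors from Step 1,

$$f(\mu\mathbf X_{\mathcal U})\ge\mu\sum_b f(\mathbf X_{\mathcal U_b})\ge\frac{\mu|\mathcal U|}{2}. \tag{17}$$

After the bands are merged, the total power is at most $L\mu q=P$, and it only decreases. A user whose power has been halved keeps SIR at least $\tau$. Each of its own halvings preserves this bound, and halvings by other users can only help it.

Take $\mathcal U$ to be the users outside $\mathcal T$ whose final SIR is below $\tau$. Their powers were never halved. All final SIRs are below $2\tau$, so the final effective dimension is at most $2\tau L$. Monotonicity and (17) imply

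$$|\mathcal U|\le\frac{4\tau L}{\mu}=\frac{\epsilon L}{2}.$$

Hence at most $\epsilon L$ users are unserved.

For the last statement, use Mode I when $\gamma\ge1/\epsilon$. Otherwise $\theta\ge2\epsilon\gamma/3$, and Mode II gives level at least $\epsilon^3\gamma/144$. □

### D. Proof of Theorem 5

Start from a formula as in Appendix A. Every node has $n+1$ antennas, indexed from 0. Write the forms

$$\bar v_0u_j-\bar v_ju_0,\qquad\bar v_ju_j-\bar v_0u_0,\qquad\bar v_0\Big(u_0+\sum_{j\in C}u_j\Big) \tag{18}$$

as $\mathbf v^\dagger\mathbf A_c\mathbf u$ for $c=1,\dots,F$. Choose a prime $\pi\ge F$ of polynomial size with $F(n+1)\le\pi^{2\epsilon}$. Index the $J=\pi^2$ cells by the points of the plane $\mathbb F_\pi^2$.

The direct channels are defined by $\mathbf v^\dagger\mathbf H_{ll}\mathbf u=\bar v_0u_0$. If distinct cells $l,i$ lie on a line of slope $c\in\{1,\dots,F\}$, set $\mathbf H_{li}=t\mathbf A_c$. All other channels vanish. Let $P=\Gamma(n+1)^2$ and $t=20(n+1)\Gamma^2P$.

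If $\mathbf z$ solves the formula, use $\mathbf u_l=\mathbf v_l=(1,\mathbf z)/\sqrt{n+1}$ and power $P$ in every cell. All forms (18) vanish, and every user has SIR $\Gamma$.

Conversely, suppose that more than $J^{1/2+\epsilon}$ users are served at level $1/\Gamma$. Each served cell satisfies $p_l\ge1/\Gamma$ and $|\bar v_{l0}u_{l0}|\ge1/\sqrt{\Gamma P}$. Its interference is at most $\Gamma P$. Two distinct served cells on a line of slope $c$ therefore satisfy

$$|\mathbf v_l^\dagger\mathbf A_c\mathbf u_i|\le\frac{\Gamma\sqrt P}{t}.$$

On each of the $F\pi$ lines with slopes $1,\dots,F$, choose a maximum-volume basis among the transmit beamformers of the served cells. At most $F\pi(n+1)\le J^{1/2+\epsilon}$ cells are chosen, so some served cell $l$ is never chosen. For each $c$, its beamformer is a combination of at most $n+1$ beamformers of other served cells on its line of slope $c$, with coefficients of modulus at most 1. Consequently,

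$$\frac{|\mathbf v_l^\dagger\mathbf A_c\mathbf u_l|}{|\bar v_{l0}u_{l0}|}\le\frac{(n+1)\Gamma^{3/2}P}{t}\le\frac1{20}.$$

Lemma 2 applies with $\xi_j=u_{lj}/u_{l0}$ and $\zeta_j=\bar v_{lj}/\bar v_{l0}$, so the formula is satisfiable. □
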